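# Reasoning with Very Expressive Fuzzy Description Logics and One-Sided Łukasiewicz Axioms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Very expressive fuzzy Description Logics (DLs) are decidable when conjunction is the minimum. Under the Łukasiewicz t-norm, even weak DLs with general concept inclusions are undecidable. We extend fuzzy $\mathcal{SHIQ}$, with the Kleene-Dienes and Gödel implications and general inclusions, by axioms that use the Łukasiewicz t-norm. We prove that satisfiability over witnessed models is decidable if this t-norm occurs only on left-hand sides, which includes Łukasiewicz-transitive roles, or only on right-hand sides. Both problems are ExpTime-complete, provided that in left-sided knowledge bases with transitive roles the degrees have a common denominator written in unary. Without the Gödel implication, the left-sided logic stays decidable with nominals. Decidability is lost if both sides are allowed, or if the product replaces the Łukasiewicz t-norm.

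## 1. Introduction

Fuzzy DLs represent vague knowledge by letting concepts and roles take degrees in $[0,1]$. Stoilos, Stamou, Pan, Tzouvaras and Horrocks (2007) proved that ABox consistency, and concept satisfiability and subsumption with respect to simple terminologies, are decidable in f$_{KD}$-$\mathcal{SHIN}$. This logic has transitive and inverse roles, role hierarchies and number restrictions. It combines degrees by $\min$, $\max$ and $1-x$. They asked what happens under other norm operations, and pointed to transitive roles and counting as the obstacles.

Later work extended their theorem to general concept inclusions (GCIs) and to the infinitely valued Gödel implication (Borgwardt & Peñaloza, 2017). These logics compare degrees, but never add two unknown degrees. For the Łukasiewicz t-norm $r\otimes s=\max(0,r+s-1)$, which does add them, already $\mathcal{ALC}$ with GCIs is undecidable (Cerami & Straccia, 2013).

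Addition is nevertheless useful. Suppose that an image is segmented into regions, each of which is near the next to degree $0.9$. If $\mathsf{near}$ is transitive under the minimum, then the ends of any such chain are near to degree $0.9$, however long it is. Under $\otimes$, the guaranteed degree falls by $0.1$ at each step. Likewise, a rule with several imperfect premises should often give a weaker conclusion than any one premise would.

In this paper we show that such knowledge can be added without losing decidability and without restricting the set of degrees. Our base language is fuzzy $\mathcal{SHIQ}$ with the operators of f$_{KD}$-$\mathcal{SHIN}$, the Gödel implication, rational constants and GCIs, interpreted over witnessed models. We add axioms that use $\otimes$ on their left-hand sides, such as $\otimes$-transitivity, and axioms that use it on their right-hand sides. Our results are the following.

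1. Satisfiability is decidable if the added axioms are all left-sided or all right-sided (Theorem 5.7). It is ExpTime-complete. Numbers may be written in binary, except that for left-sided knowledge bases with transitive roles the bound assumes a unary common denominator of the degrees.
2. Without the Gödel implication, Łukasiewicz operators of one polarity may be nested inside concepts, and models need not be witnessed (Corollary 6.1). This covers number restrictions evaluated with $\otimes$. In the left-sided case, nominals can then be added too (Theorem 6.2).
3. With the product in place of $\otimes$, both one-sided logics are undecidable (Theorem 7.1).

An f$_{KD}$-$\mathcal{SHIN}$ knowledge base has no added axioms, so the theorem of Stoilos et al. is a special case of the first result. We do not treat role chains, or nominals together with the Gödel implication.

Section 2 fixes notation and Section 3 defines the language. Section 4 studies Łukasiewicz inequalities and eliminates transitivity. Section 5 gives the decision procedure. Sections 6 and 7 treat extensions and limits, Section 8 reviews related work, and Section 9 concludes.

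## 2. Preliminaries

### 2.1 Fuzzy Operations and Degrees

The *complement* of a degree $r$ is $1-r$. The Gödel implication $r\Rightarrow s$ is $1$ if $r\le s$, and $s$ otherwise. For the Łukasiewicz t-norm we have

$$r\otimes s\le z \iff (1-r)+(1-s)+z\ge 1, \tag{1}$$

$$z\le r\otimes s \iff z=0 \ \text{ or }\ (1-r)+(1-s)+z\le 1. \tag{2}$$

Let $M$ be a positive even integer. The *grid* consists of the multiples of $1/M$ in $[0,1]$. We write $\lfloor r\rfloor$ and $\lceil r\rceil$ for the results of rounding $r$ to the grid. The *region* $\rho(r)$ is $2k$ if $r=k/M$, and $2k+1$ if $k/M<r<(k+1)/M$. The *offset* of $r$ is

$$\delta(r)=r-\lfloor r\rfloor \ \text{ for } r\le \tfrac12,\qquad \delta(r)=\delta(1-r)\ \text{ for } r>\tfrac12 .$$

A degree is determined by its region and its offset. A *comparison* is a strict or non-strict inequality between two terms, each of which is a degree, the complement of a degree, or a grid point. The regions of a tuple of degrees and the order of their offsets determine which comparisons it satisfies.

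### 2.2 Results from the Literature

We use the following facts.

- **(F1)** For a Büchi automaton with $s$ states, one can construct a deterministic parity automaton for the complement language with $2^{O(s\log s)}$ states and $O(s)$ priorities. The time is polynomial in this state bound and the alphabet size (Piterman, 2007).
- **(F2)** A parity game with $m$ positions and $d$ priorities can be solved in time $m^{O(d)}$, and the winner has a positional strategy (Zielonka, 1998).
- **(F3)** Satisfiability in two-variable first-order logic with counting is in NExpTime, with numbers in binary (Pratt-Hartmann, 2005).
- **(F4)** Satisfiability with GCIs is ExpTime-hard for classical $\mathcal{ALC}$ (Schild, 1991) and NExpTime-hard for classical $\mathcal{ALCOIQ}$ (Tobies, 2000).

## 3. Fuzzy $\mathcal{SHIQ}$ with Łukasiewicz Axioms

A *role* is a role name $R$ or its inverse $R^-$. An interpretation has a non-empty domain $\Delta$. It maps individuals to elements, concept names to functions $\Delta\to[0,1]$, and role names to functions $\Delta^2\to[0,1]$, with $R^-(x,y)=R(y,x)$. We omit the name of the interpretation from the notation. Table 1 lists the concept constructors.

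| Concept | Degree at $x$ |
|---|---|
| $n$, a rational in $[0,1]$ | $n$ |
| $\neg C$ | $1-C(x)$ |
| $C\sqcap D$ | $\min(C(x),D(x))$ |
| $C\to D$ | $C(x)\Rightarrow D(x)$ |
| $\exists R.C$ | $\sup_y\min(R(x,y),C(y))$ |
| $\forall_G R.C$ | $\inf_y\,(R(x,y)\Rightarrow C(y))$ |
| $\ge p\,S.C$, for $p\ge1$ | $\sup_{y_1,\dots,y_p\text{ distinct}}\ \min_i\min(S(x,y_i),C(y_i))$ |

*Table 1: Syntax and semantics of concepts. An empty supremum is $0$.*

Disjunction, the Kleene-Dienes restriction $\forall R.C=\neg\exists R.\neg C$ and at-most restrictions are defined by negation. We say *without the Gödel implication* when neither $\to$ nor $\forall_G$ occurs.

The *basic axioms* are:

- inclusions $C\sqsubseteq D$ and $R\sqsubseteq S$, which are pointwise inequalities;
- $\mathsf{Trans}(R)$, which means $\min(R(x,y),R(y,z))\le R(x,z)$;
- assertions $a\ne b$ and $\alpha\bowtie\alpha'$, where $\bowtie$ is one of $<,\le,\ge,>$, and each of $\alpha,\alpha'$ is a rational degree, $C(a)$ or $R(a,b)$.

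**Definition 3.1.** The *Łukasiewicz axioms* are those of Table 2. A *knowledge base* is a finite set of basic and Łukasiewicz axioms. It is *left-sided* if it has no right axiom, *right-sided* if it has no left axiom, and *one-sided* in either case.

| Side | Axiom | Meaning (free variables are universal) |
|---|---|---|
| left | $C\otimes D\sqsubseteq E$ | $C(x)\otimes D(x)\le E(x)$ |
| left | $\exists_\otimes R.C\sqsubseteq D$ | $R(x,y)\otimes C(y)\le D(x)$ |
| left | $\mathsf{Trans}_\otimes(R)$ | $R(x,y)\otimes R(y,z)\le R(x,z)$ |
| right | $E\sqsubseteq C\otimes D$ | $E(x)\le C(x)\otimes D(x)$ |
| right | $D\sqsubseteq\exists_\otimes R.C$ | $D(x)\le R(x,y)\otimes C(y)$ for some $y$ |

*Table 2: Łukasiewicz axioms. Here $C,D,E$ are arbitrary concepts from Table 1.*

We assume that the role axioms are closed under taking inverses and that some individual occurs. Let $\sqsubseteq^*$ be the reflexive-transitive closure of the role inclusions. A role $S$ is *simple* if no $P\sqsubseteq^*S$ has a transitivity axiom of either kind. Roles in number restrictions must be simple.

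A *model* of $\Sigma$ satisfies all its axioms and is *witnessed*: in the restrictions from Table 1 that occur in $\Sigma$, all non-empty suprema and infima are attained. From now on, $M$ is the least even common denominator of the degrees in $\Sigma$.

**Example 3.2.** Take $\mathsf{Trans}_\otimes(\mathsf{near})$ and $\mathsf{Long}\otimes\exists\mathsf{near}.\mathsf{Body}\sqsubseteq\mathsf{Arm}$. Suppose that $\mathsf{near}(o_1,o_2)\ge0.9$, $\mathsf{near}(o_2,o_3)\ge0.8$, $\mathsf{Body}(o_3)\ge0.9$ and $\mathsf{Long}(o_1)\ge0.9$. This left-sided knowledge base entails $\mathsf{near}(o_1,o_3)\ge0.7$, and hence $\mathsf{Arm}(o_1)\ge0.6$.

**Remark 3.3.** Without the Gödel implication, requiring witnesses loses nothing. This remains true if $C\otimes D$ and $\exists_\otimes R.C$, with degree $\sup_yR(x,y)\otimes C(y)$, are admitted as concepts (compare Hájek, 2005).

To see this, take the ultrapower of the domain by a non-principal ultrafilter on $\mathbb N$, and interpret names by limits along the ultrafilter. All operations are continuous. By induction, the degree of a concept at the class of $(x_k)$ is the limit of its degrees at the $x_k$, because witnesses chosen within $1/k$ of the supremum yield an exact witness. Inclusions and transitivity axioms pass to limits, and the degrees at individuals do not change.

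The other inference problems reduce to satisfiability. For a fresh individual $a$, we add $C(a)>0$ to test concept satisfiability, and $C(a)>D(a)$ to refute subsumption. To refute an assertion, we add its negation.

We now bring knowledge bases into a normal form. Put $g(r,s)=s$ if $r+s>1$, and $g(r,s)=0$ otherwise. For $1\le i\le 2M$, put $\mathrm{cut}_i(r,s)=s$ if $\rho(r)\ge i$, and $\mathrm{cut}_i(r,s)=0$ otherwise.

**Definition 3.4.** A *system* is a finite set of conditions of the following forms, where $A,B,C$ are concept names and free variables are universal.

- **N1.** A Boolean combination of comparisons on the degrees of concept names at $x$.
- **N2.** $A(x)\otimes B(x)\le C(x)$ (left), or $C(x)\le A(x)\otimes B(x)$ (right).
- **N3.** $R\sqsubseteq S$, $\mathsf{Trans}(R)$, or $\mathsf{Trans}_\otimes(R)$ (left).
- **N4.** $f(R(x,y),A(y))\le B(x)$, written $\langle f,R,A,B\rangle$. Here $f$ is $\min$, $\otimes$ (left) or $\mathrm{cut}_i$ (left).
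- **N5.** If $B(x)>0$, then at least $p$ elements $y$ satisfy $f(R(x,y),A(y))\ge B(x)$. Here $f$ is $\min$, $g$ or $\otimes$ (right).
- **N6.** Fewer than $p$ elements $y$ satisfy $\min(S(x,y),A(y))>B(x)$, where $S$ is simple.
- **N7.** $A(a)\bowtie B(b)$, $A(a)\le R(a,b)$, or $a\ne b$.

A system is left-sided if it uses no option marked right, and conversely. A model of a system is any interpretation that satisfies its conditions.

Apart from those containing $\otimes$, all inequalities in these forms are determined by comparisons.

**Lemma 3.5.** *A one-sided knowledge base can be turned in polynomial time into an equisatisfiable system of the same side, without $\mathrm{cut}_i$ and with the same role axioms.*

*Proof.* Introduce a name $A_C$ for every subconcept $C$ and for its negation. Conditions N1 express the propositional constructors and the GCIs. For a restriction $D$, proceed as follows.

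- If $D=\exists R.C$, use N4 and N5 with $\min,R,A_C,A_D$ and $p=1$.
- If $D={\ge}\,p\,S.C$, use N5 and N6 with $\min,S,A_C,A_D$.
- If $D=\forall_GR.C$, use $\langle\min,R^-,A_D,A_C\rangle$, and N5 with $g,R,A_{\neg C},A_{\neg D}$ and $p=1$.

For the last case, note that $z\le(r\Rightarrow s)$ iff $\min(r,z)\le s$, and that $1-(r\Rightarrow s)=g(r,1-s)$. In each case the two conditions say exactly that $A_D$ has the correct degree and that this degree is witnessed.

The Łukasiewicz axioms become conditions N2–N5. Finally, replace a term $R(a,b)$ in an assertion by $Y(a)$, and add $X(b)=1$, $\langle\min,R,X,Y\rangle$ and $Y(a)\le R(a,b)$, for fresh $X,Y$. These force $Y(a)=R(a,b)$. They hold when $X$ is the indicator of $b$ and $Y(x)=R(x,b)$. ∎

## 4. Łukasiewicz Inequalities and Transitivity

A strictly increasing map that fixes the grid and commutes with complement preserves all comparisons. It may destroy inequalities containing $\otimes$. We first show how to preserve either kind, and then use this to remove transitivity axioms.

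### 4.1 Moving Degrees within Regions

For right inequalities we make the offsets small.

**Lemma 4.1.** *Let $a+b+c\le1$. Let $a',b',c'$ lie in the regions of $a,b,c$, respectively, and have offsets at most $1/(4M)$. Suppose that they satisfy every inequality $\delta(\cdot)+\delta(\cdot)\le\delta(\cdot)$ that $a,b,c$ satisfy. Then $a'+b'+c'\le1$.*

*Proof.* Suppose that $a,b,c\le\frac12$. If $\lfloor a\rfloor+\lfloor b\rfloor+\lfloor c\rfloor=1$, all three are grid points and nothing moves. Otherwise this sum is at most $1-1/M$, and the new offsets add less than $1/M$.

Now let $c>\frac12$, say, and put $s=1-c$. Then $a+b\le s<\frac12$, so $\lfloor a\rfloor+\lfloor b\rfloor\le\lfloor s\rfloor$. If this is strict, then $a'+b'<\lfloor s\rfloor\le 1-c'$. Otherwise $\delta(a)+\delta(b)\le\delta(c)$. The same then holds for $a',b',c'$, which gives $a'+b'\le1-c'$. ∎

For left inequalities we move degrees towards the other end of their regions. Put $\varepsilon=1/(3M^3)$. Let $h$ fix the grid, let $h(1-r)=1-h(r)$, and let

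$$h(r)=\frac kM-\varepsilon\,(k^2+k-Mr)\qquad\text{for }\ \frac{k-1}M<r<\frac kM\le\frac12 .$$

For such $r$ we have

$$\varepsilon k^2<\lceil r\rceil-h(r)<\varepsilon(k^2+1)\le\frac1{3M}. \tag{3}$$

Thus $h$ is strictly increasing, and it maps each region into a closed interval inside that region.

**Lemma 4.2.** *Let $a+b+c\ge1$, and let $a',b',c'$ be positive degrees in the regions of $a,b,c$. Then $h(a')+h(b')+h(c')\ge1$.*

*Proof.* The claim is clear if two of $a,b,c$ are at least $\frac12$. Suppose that all are at most $\frac12$. If their ceilings sum to $1$, all three are grid points. Otherwise the ceilings sum to at least $1+1/M$, and (3) gives the claim.

In the remaining case we may assume $a,b<\frac12<c$. Put $s=1-c$ and $s'=1-c'$. We have $s\le a+b$, and must show $h(s')\le h(a')+h(b')$. Write the ceilings of $a,b,s$ as $i/M$, $j/M$, $k/M$. Then $i,j\ge1$ and $k\le i+j$.

If $k<i+j$, the claim follows from (3). If $k=i+j$ and $s$ is a grid point, then so are $a$ and $b$, and nothing moves. Otherwise $k^2\ge i^2+j^2+2$, and (3) gives

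$$h(s')<\frac kM-\varepsilon k^2\le\frac iM-\varepsilon(i^2+1)+\frac jM-\varepsilon(j^2+1)\le h(a')+h(b').\qquad∎$$

**Corollary 4.3.** *Let $r\otimes s\le z$. Suppose that $r',s',z'$ lie in the regions of $r,s,z$ and satisfy every non-strict comparison that $r,s,z$ satisfy. Then $h(r')\otimes h(s')\le h(z')$.*

*Proof.* If one of $1-r$, $1-s$, $z$ is zero, then (1) is a non-strict comparison. Otherwise apply Lemma 4.2. ∎

In particular, applying $h$ to all degrees in a model of a left-sided system gives another model. We call the result *squeezed*.

For regions $i,j$, let $i*j$ be the least value of $\rho(r\otimes s)$ with $\rho(r)=i$ and $\rho(s)=j$. This operation is monotone, has unit $2M$, and satisfies $i*j\le\min(i,j)$. We bracket longer products to the right.

**Corollary 4.4.** *Let $k\ge2$, and let $r_1,\dots,r_k<1$ and $z>0$ be in the range of $h$. If $\rho(r_1)*\dots*\rho(r_k)\le\rho(z)$, then $r_1\otimes\dots\otimes r_k\le z$.*

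*Proof.* For $k=2$, some triple in the same regions satisfies (1), so Lemma 4.2 applies. For $k>2$, put $l=\rho(r_2)*\dots*\rho(r_k)$. If $l\le\rho(z)$, induction gives $r_2\otimes\dots\otimes r_k\le z$. Otherwise $0<l<2M$, and we choose $z'$ in the range of $h$ with $\rho(z')=l$. Then $r_2\otimes\dots\otimes r_k\le z'$ by induction, and $r_1\otimes z'\le z$ by the case $k=2$. ∎

### 4.2 Eliminating Transitivity

When a restriction and a transitivity axiom use the same t-norm, the restriction can be propagated along the role in the usual way. The difficulty is that we allow them to use different t-norms.

**Lemma 4.5.** *The system obtained from a one-sided $\Sigma$ by Lemma 3.5 can be turned into an equisatisfiable one-sided system without transitivity axioms. This takes time polynomial in $|\Sigma|+M$, and polynomial in $|\Sigma|$ if $\Sigma$ is right-sided.*

*Proof.* We write $[\varphi]$ for a fresh name that is forced by N1 to be the indicator of $\varphi$. To *propagate $\langle f,R,A,B\rangle$ along $P$*, where $P\sqsubseteq^*R$, means to add, for a fresh name $F$,

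$$A(x)\le F(x),\qquad\langle f,P,F,F\rangle,\qquad\langle f,P,F,B\rangle .$$

We do this when $P$ is transitive under a t-norm $\circ$ with $f(r\circ s,z)=f(r,f(s,z))$. Every model then satisfies the new conditions with $F(x)=\max(A(x),\sup_yf(P(x,y),A(y)))$, since $f$ is monotone and continuous in its second argument. Conversely, even without transitivity, the new conditions give

$$f(r_1\circ\dots\circ r_k,A(x_k))\le B(x_0) \tag{4}$$

for every path $x_0,\dots,x_k$ with $k\ge1$ and $r_i=P(x_{i-1},x_i)$.

We proceed in three steps. Right-sided systems need only the third.

*Step 1: removing $\mathsf{Trans}_\otimes$.* Consider each original condition $\langle f,R,A,B\rangle$ and each $P\sqsubseteq^*R$ with $\mathsf{Trans}_\otimes(P)$. If $f=\otimes$, propagate it along $P$. If $f=\min$, take fresh names $G,H_1,\dots,H_{2M}$ and add:

- (a) $\langle\mathrm{cut}_l,P,A,H_l\rangle$, and $\langle\mathrm{cut}_i,P,H_l,H_{i*l}\rangle$ whenever $i*l\ge1$;
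- (b) if $\rho(B(x))<l$, then $H_l(x)\le B(x)$;
- (c) $\langle\min,P,A,G\rangle$, $\langle\min,P,H_{2M},G\rangle$, $\langle\mathrm{cut}_{2M},P,G,G\rangle$ and $G(x)\le B(x)$;
- (d) the propagation of $\langle\otimes,P,[A>0],[B>0]\rangle$ along $P$.

Then delete all axioms $\mathsf{Trans}_\otimes$.

An old model satisfies (a)–(c) with

$$H_l(x)=\sup\{A(y):\rho(P(x,y))\ge l\},\qquad G(x)=\sup_y\min(P(x,y),A(y)).$$

It also satisfies the condition propagated in (d), since $B(x)=0<A(y)$ forces $P(x,y)=0$.

Conversely, take a squeezed model of the new system. We claim that (4) holds with $f=\min$ and $\circ=\otimes$. Let $r=r_1\otimes\dots\otimes r_k>B(x_0)$. We must show $A(x_k)\le B(x_0)$. There are three cases.

- If $B(x_0)=0$, then (d) gives $A(x_k)=0$.
- Suppose that all $r_j$ except possibly $r_i$ equal $1$, so that $r=r_i$. By (a), either $i=k$ or $H_{2M}(x_i)\ge A(x_k)$. By (c), $\min(r,A(x_k))\le G(x_{i-1})\le G(x_0)\le B(x_0)$.
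- Otherwise $B(x_0)>0$ and at least two $r_j$ are below $1$. Put $l=\rho(r_1)*\dots*\rho(r_k)$. Corollary 4.4, applied after dropping the factors $1$, gives $l>\rho(B(x_0))$. By (a) and (b), $A(x_k)\le H_l(x_0)\le B(x_0)$.

Now raise each role $R$ to the maximum of $R$ and the sup-$\otimes$ transitive closures of all $P\sqsubseteq^*R$ with $\mathsf{Trans}_\otimes(P)$. This restores the deleted axioms and preserves role inclusions. Simple roles do not change. Neither do min-transitive roles, since they are already $\otimes$-transitive. Conditions N5 and N7 survive the raising of roles. The original conditions N4 hold by (4) and continuity. So we have a model of the old system.

*Step 2: removing $\otimes$ from N4.* Replace each $\langle\otimes,R,A,B\rangle$ by

$$\langle\mathrm{cut}_{2M},R,A,B\rangle,\qquad\langle\min,R,[A=1],B\rangle,\qquad\langle\min,R^-,[B=0],\bar A\rangle,$$

$$\langle\mathrm{cut}_i,R,[\rho(A)\ge l],[\rho(B)\ge i*l]\rangle\qquad(1\le i,l\le2M),$$

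where $\bar A$ names the complement of $A$. The old condition implies all of these. Conversely, the first three give $R(x,y)\otimes A(y)\le B(x)$ when $R(x,y)=1$, $A(y)=1$ or $B(x)=0$, respectively. In a squeezed model, the last family and Corollary 4.4 give it in all other cases.

*Step 3: removing $\mathsf{Trans}$.* Every condition N4 now has $f=\min$ or $f=\mathrm{cut}_i$. Propagate each of them along every $P\sqsubseteq^*R$ with $\mathsf{Trans}(P)$, and delete the transitivity axioms. Old models extend as explained above.

Given a new model, squeeze it if the system is left-sided. Then raise the roles as in Step 1, using sup-min closures. Only N4 needs a new argument. For $f=\min$ it follows from (4) by continuity. For $f=\mathrm{cut}_i$, the supremum of a non-empty subset of the range of $h$ lies in the region of one of its members, so (4) again suffices.

Steps 1 and 2 add $O(M^2)$ conditions for each condition and role. Step 3 adds a constant number for each. ∎

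## 5. Reasoning with One-Sided Knowledge Bases

Fix a one-sided system $\mathcal N$ without transitivity axioms. We may assume that it has a concept name that is $0$ everywhere. For right axioms, local consistency does not guarantee a model.

**Example 5.1.** Consider

$$1\sqsubseteq\exists R.1,\qquad W\sqsubseteq\forall R.W,\qquad U\sqsubseteq(\forall R.U)\otimes\neg W,$$

with $U(a)>0$ and $W(a)>0$. Along a path of $R$-edges of degree $1$, the degree of $U$ grows by at least $W(a)$ at each step. Every finite initial part of the path can be realised, but there is no model.

Now replace the second axiom by $(W\to0)\sqsubseteq0$, which says that $W$ is positive everywhere. Then $U(j)=1-2^{-j-1}$ and $W(j)=2^{-j-2}$ give a model on $\mathbb N$ with the successor relation. Every model has infinitely many degrees. ◇

Our tableaux must distinguish these two situations.

An *edge sample* assigns degrees to all $A(x)$, $A(y)$, $R(x,y)$ and $R(y,x)$, for two nodes $x,y$. It must satisfy N1 and N2 at both nodes, and N3 and N4 on $(x,y)$ and $(y,x)$. A *root sample* consists of a set $O$, a map from the individuals onto $O$, and degrees $A(x)$ and $R(x,y)$ for $x,y\in O$. It must satisfy N1–N4 and N7.

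The *type* of a tuple $(v_1,\dots,v_m)$ of degrees records each region $\rho(v_i)$, and which inequalities $\delta(v_i)+\delta(v_j)\le\delta(v_k)$ hold. Our tuples contain a zero, so their types also record the order of the offsets.

**Definition 5.2.** A *fuzzy tableau* for $\mathcal N$ is a forest with a root sample on its set of roots and an edge sample on each edge. The *neighbours* of a node are its parent and its children. The neighbours of a root also include all roots. We require:

- **T1.** All samples that contain a node $x$ give the tuple $(A(x))_A$ the same type.
- **T2.** N5 and N6 hold at every node $x$, when $y$ ranges over its neighbours and each inequality is evaluated in the sample containing the pair $(x,y)$.
- **T3.** No node has more than $b$ children, where $b$ is the sum of the numbers $p$ in N5.
- **T4.** There is no divergent path.

An infinite downward path $x_0,x_1,\dots$ is *divergent* if there are concept names $U_j,W_j$ as follows. In the sample on $(x_j,x_{j+1})$, let $u,w,u',w'$ be the offsets of $U_j(x_j)$, $W_j(x_j)$, $U_{j+1}(x_{j+1})$ and $W_{j+1}(x_{j+1})$. Then $0<w\le w'$ for all $j$, and one of the following holds:

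- $u\le u'$ for all $j$, and $u+w\le u'$ for infinitely many $j$;
- $u'\le u$ for all $j$, and $u'+w\le u$ for infinitely many $j$.

A tableau is *regular* if it has finitely many labelled subtrees up to isomorphism.

### 5.1 An Algorithm for Constructing a Fuzzy Tableau

Call two samples of the same shape *equivalent* if they have the same type and satisfy the same inequalities from N5. Properties T1–T4 depend only on equivalence classes. The algorithm lists the non-empty classes, and we fix one representative of each.

A Büchi automaton can recognise the sequences of edge classes that have a divergent suffix. It guesses the starting point, the direction and the names $U_j,W_j$, so it needs only quadratically many states in the number of concept names. Let $\mathcal P$ be the parity automaton for the complement given by (F1).

The algorithm then solves the following game. Builder chooses a class of root samples, and Spoiler chooses one of its roots. From then on a position records:

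- the type of the current node and the state of $\mathcal P$;
- the number of children proposed so far;
- for each condition N5 or N6, the number of neighbours so far that satisfy its inequality, capped at its $p$.

At a root, the counters start with the contributions of the roots. Builder may stop, and win, if the counters meet N5 and N6. If fewer than $b$ children have been proposed, Builder may instead propose an edge class that agrees with the current type. Builder loses if neither move is possible.

After a proposal, Spoiler either stays at the current node, whose counters are updated, or enters the child. In the latter case $\mathcal P$ reads the edge class, and the counters restart with the contribution of the parent. An infinite play enters infinitely many children, and Builder wins it iff $\mathcal P$ accepts. The algorithm answers "satisfiable" iff Builder wins the game.

**Lemma 5.3.** *If there is a tableau, Builder wins. If Builder wins, there is a regular tableau.*

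*Proof.* Given a tableau, Builder proposes the children of the current node one at a time and then stops. This wins by T1–T4.

Conversely, take a positional winning strategy, using (F2). The play in which Spoiler stays at a node ends with Builder stopping, and so lists at most $b$ children satisfying T1 and T2. Repeat this in each child. Every infinite branch comes from a play, so T4 holds. The subtree at a node depends only on the position at which the node is entered, so the tableau is regular. ∎

### 5.2 Decidability

**Lemma 5.4 (Termination).** *The algorithm runs in time $2^{\mathrm{poly}(|\mathcal N|+\log M)}$.*

*Proof.* A class has a description of polynomial size. Once the regions are fixed, offsets are affine functions of degrees. Non-emptiness of a class is therefore the satisfiability of a polynomial-size Boolean combination of linear inequalities. The automaton and the game have exponential size and polynomially many priorities. Apply (F2). ∎

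**Lemma 5.5 (Soundness).** *If $\mathcal N$ has a regular tableau, then it has a model.*

*Proof.* Treat the expressions $A(x)$ and $R(x,y)$ that occur in samples as *variables*, and call $A(x)$ a variable *of $x$*. The variables of one sample form a *bag*. Nodes and bags, joined by incidence, form a tree. Two bags share only the variables of a common node.

By T1, each variable has a well-defined region. Call it *positive* if that region is odd, that is, if its offset is non-zero. Different samples may give it different offsets. Our task is to choose one offset for each variable.

A *step* from $u$ to $v$ is an inequality $\delta(u)\le\delta(v)$ that holds in some bag. A *chain* is a finite sequence of consecutive steps. Write $u\preceq v$ if a chain leads from $u$ to $v$. A chain between two bags passes through a variable of every node that separates them.

*Claim 1.*

1. *If $u\preceq v$ and both belong to a bag $\beta$, then $\delta(u)\le\delta(v)$ in $\beta$.*
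2. *Let $\delta(u)+\delta(w)\le\delta(v)$ in $\beta$. Let $u',w',v'$ belong to a bag $\beta'$, with $u'\preceq u$, $w'\preceq w$ and $v\preceq v'$. Then $\delta(u')+\delta(w')\le\delta(v')$ in $\beta'$.*

For the first part, take a chain from $u$ to $v$, and let $\gamma$ be a bag of the chain that is farthest from $\beta$. If $\gamma\ne\beta$, each maximal run of steps in $\gamma$ begins and ends at variables of the node that joins $\gamma$ towards $\beta$. By T1, the run can be replaced by one step in the next bag towards $\beta$. Repeating this moves the whole chain into $\beta$.

For the second part, use induction on the distance between the bags. If $\beta=\beta'$, the first part suffices. Otherwise the three chains pass through variables of the node that joins $\beta$ towards $\beta'$. By the first part, these variables satisfy the inequality in $\beta$. By T1 they satisfy it in the next bag, and induction applies. This proves Claim 1.

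Fix a positive variable $t$. Call a step from $u$ to $v$ *long* if its bag contains some $w\succeq t$ with $\delta(u)+\delta(w)\le\delta(v)$.

*Claim 2. The number of long steps in a chain has a bound that depends only on the tableau and on $t$.*

Suppose not. Every $w\succeq t$ is positive, so long steps are strict, and by Claim 1 no cycle contains one. We may therefore consider only chains that repeat no variable.

Say that a chain lies *below* $x$ if it uses only edge bags of the subtree at $x$. Choose a depth $d$ such that $t$ belongs to a bag above depth $d$. There are finitely many bags above that depth, so they contain boundedly many steps of any chain. Removing those steps leaves boundedly many pieces, each below a single node of depth $d$. Hence there are chains $\sigma_0$, below nodes $x_0$ of depth $d$, with arbitrarily many long steps.

Let $c$ bound the total number of variables in the bags that join a node to its children. Given $\sigma_j$ below $x_j$, remove its at most $c$ steps in the bags that join $x_j$ to its children. Each remaining piece lies below one child. If some piece has a long step, let $\sigma_{j+1}$ be a piece with the most long steps, and let $x_{j+1}$ be its child. Otherwise stop, with $m=j$.

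Let $n_j$ be the number of long steps in $\sigma_j$. Then

$$n_j+1\le(c+1)(n_{j+1}+1),\qquad n_m\le c .$$

So the number of $j<m$ with $n_{j+1}<n_j$ tends to infinity with $n_0$. For each such $j$, a long step of $\sigma_j$ precedes or follows $\sigma_{j+1}$. Suppose that one precedes it for at least half of these $j$, and call those indices *marked*.

Let $u_j$ be the first variable of $\sigma_j$, so that $u_j\preceq u_{j+1}$. After the first marked index, $\sigma_j$ is preceded in $\sigma_0$ by a step that is not below $x_j$. Hence $u_j$ is a variable of $x_j$.

Let $w_j$ be a $\preceq$-least variable of $x_j$ with $t\preceq w_j$. It exists because $\sigma_j$ has a long step and $x_j$ separates that step from $t$. For the same reason, $w_j\preceq w$ for every $w\succeq t$ in a bag below $x_j$. In particular $w_j\preceq w_{j+1}$.

By Claim 1, for all $j<m$ after the first marked index, the sample on $(x_j,x_{j+1})$ satisfies

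$$0<\delta(w_j)\le\delta(w_{j+1}),\qquad\delta(u_j)\le\delta(u_{j+1}).$$

If $j$ is marked, it also satisfies $\delta(u_j)+\delta(w_j)\le\delta(u_{j+1})$.

The tableau is regular. So for large $n_0$, two of these marked indices $j<j'$ have isomorphic subtrees at $x_j$ and $x_{j'}$, the same concept name in $u_j$ and $u_{j'}$, and the same concept name in $w_j$ and $w_{j'}$. Repeating the path from $x_j$ to $x_{j'}$ forever gives a divergent path, contrary to T4.

If instead the long steps mostly follow $\sigma_{j+1}$, use the last variable of each $\sigma_j$. This gives a divergent path of the second kind, and proves Claim 2.

*Choosing the offsets.* For positive $t$, put $e_t(v)=0$ if $t\not\preceq v$. Otherwise put $e_t(v)=2^\ell$, where $\ell$ is the largest number of long steps in a chain from $t$ to $v$. By Claim 2, $e_t$ is bounded. It is monotone under $\preceq$.

If $\delta(u)+\delta(w)\le\delta(v)$ in some bag, then

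$$e_t(u)+e_t(w)\le e_t(v).$$

Indeed, if $t\preceq u$ and $t\preceq w$, the steps from $u$ and from $w$ to $v$ are both long, so $e_t(v)\ge2\max(e_t(u),e_t(w))$. Otherwise one summand is zero, and monotonicity suffices.

Enumerate the positive variables as $t_1,t_2,\dots$, and put

$$e(v)=\frac1{4M}\sum_k2^{-k}\,\frac{e_{t_k}(v)}{\max e_{t_k}} .$$

Then $e(v)\le1/(4M)$, and $e(v)>0$ exactly when $v$ is positive. The function $e$ satisfies every inequality between offsets that holds in the type of a sample. It also preserves strict order: if $\delta(u)<\delta(v)$ in a bag, then $e_v(u)=0<e_v(v)$ by Claim 1.

*The model.* Take the nodes as the domain. Give each variable the degree that has its region and the offset $e(v)$, and give all remaining pairs role degree $0$. Within each bag, these degrees satisfy the same comparisons as the sample.

If $\mathcal N$ is right-sided, Lemma 4.1 and (2) show that all right inequalities true in a sample remain true. If $\mathcal N$ is left-sided, apply $h$ to all degrees. By Corollary 4.3, all left inequalities true in a sample then hold.

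Pairs with role degrees $0$ satisfy N3 and N4 and are never counted in N6. The samples and T2 give all remaining conditions. ∎

**Lemma 5.6 (Completeness).** *If $\mathcal N$ has a model, then it has a tableau.*

*Proof.* For each element choose at most $b$ elements that supply all its witnesses for N5. We unravel the model. The roots are the named elements, and their children are copies of their unnamed witnesses. The children of any other node are copies of the witnesses of its element, except the element represented by its parent. Take all samples from the model.

Properties T1 and T3 are immediate. The neighbours of a node represent distinct elements, among them all chosen witnesses, so T2 holds. A divergent path would give a monotone sequence of offsets that moves infinitely often by at least a fixed positive amount. Offsets are bounded, so T4 holds. ∎

**Theorem 5.7.** *Let $\Sigma$ range over one-sided fuzzy $\mathcal{SHIQ}$ knowledge bases, with degrees and numbers in binary. Satisfiability over witnessed models is decidable:*

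1. *in time $2^{\mathrm{poly}(|\Sigma|)}$, if $\Sigma$ is right-sided or has no transitivity axioms;*
2. *in time $2^{\mathrm{poly}(|\Sigma|+M)}$ in all cases, where $M$ is the least even common denominator of the degrees.*

*The problem is ExpTime-complete in the first case, and in the second case if $M$ is given in unary. The same bounds hold for concept satisfiability, subsumption and entailment of assertions with respect to $\Sigma$.*

*Proof.* Apply Lemma 3.5 and, if there are transitivity axioms, Lemma 4.5. The upper bounds then follow from Lemmas 5.3–5.6.

For hardness, translate each classical inclusion $C\sqsubseteq D$ into $1\sqsubseteq\neg C\sqcup D$. Classical models are models of the translation. Conversely, given a fuzzy model, keep exactly the memberships and role edges of degree $1$. By induction, concepts of degree $1$ become true and concepts of degree $0$ become false. So (F4) applies. ∎

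## 6. Adding Nested Operators and Nominals

In this section we work without the Gödel implication.

First admit $C\otimes D$ and $\exists_\otimes R.C$ as concept constructors, as in Remark 3.3. A concept on the larger side of an inclusion or assertion occurs *positively*, and one on the smaller side occurs *negatively*. Negation reverses the polarity of subconcepts, and the other constructors keep it.

**Corollary 6.1.** *Consider knowledge bases in this language, without the Gödel implication. Suppose that all Łukasiewicz constructors occur negatively, or that all occur positively and there is no axiom $\mathsf{Trans}_\otimes$. Then satisfiability over arbitrary interpretations is decidable, within the bounds of Theorem 5.7 for left-sided and right-sided knowledge bases, respectively.*

*Proof.* Working from the inside out, replace each occurrence of a concept $E$ of the form $C\otimes D$ or $\exists_\otimes R.C$ by a fresh name $X$. Add $E\sqsubseteq X$ in the negative case and $X\sqsubseteq E$ in the positive case. The result is one-sided, and by monotonicity its models satisfy the original axioms.

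Conversely, by Remark 3.3 a satisfiable knowledge base has a model in which every concept is witnessed. There we interpret $X$ as $E$. ∎

The corollary covers the Łukasiewicz disjunction, implication and value restriction, which are definable by negation. It also covers number restrictions evaluated with $\otimes$, for $p$ in unary, because

$$\sup_{y_1,\dots,y_p\text{ distinct}}S(x,y_1)\otimes\dots\otimes S(x,y_p)=(\ge1\,S.1)(x)\otimes\dots\otimes(\ge p\,S.1)(x).$$

Indeed, the $i$-th largest degree in any tuple is at most the $i$-th factor on the right. Choosing distinct elements one at a time approaches all the factors at once.

Next we admit *nominals* $\{a\}$, which have degree $1$ at $a$ and degree $0$ elsewhere.

**Theorem 6.2.** *Satisfiability of left-sided fuzzy $\mathcal{SHOIQ}$ knowledge bases without the Gödel implication is decidable. It is NExpTime-complete if $M$ is given in unary.*

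*Proof.* Treat each nominal as a name with a fixed interpretation. Lemmas 3.5 and 4.5 still apply, since they change neither the domain nor the degrees $0$ and $1$ of concept names. Let $\mathcal N$ be the resulting system. It does not use $g$. Its conditions N1 are positive combinations of non-strict comparisons and tests on regions.

Let $q$ be twice the product of the numbers of concept names and individuals. Given a model, choose a non-decreasing map $\kappa$ from $[0,1]$ to the multiples of $1/(M(q+1))$ that preserves regions, commutes with complement, and is injective on the degrees $A(a)$ and $1-A(a)$. This is possible because each open region contains $q$ such multiples.

Apply $h\circ\kappa$ to all degrees. This preserves regions, non-strict comparisons and assertions. It preserves left inequalities by Corollary 4.3, and it creates no new element to be counted in N6. So $\mathcal N$ has a model with degrees in a fixed computable set of $M(q+1)+1$ rationals.

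Introduce a classical predicate for each name and each of these degrees, and a singleton predicate for each individual. The conditions of $\mathcal N$ become a two-variable sentence with counting, of size polynomial in $|\Sigma|+M$. Apply (F3). Hardness follows from (F4) as in Theorem 5.7. ∎

## 7. The Limits of Decidability

One-sidedness cannot be dropped. With axioms of both sides we can give every subconcept of a Łukasiewicz $\mathcal{ALC}$ knowledge base a name with exactly its degree. Satisfiability of such knowledge bases with GCIs is undecidable (Cerami & Straccia, 2013), and by Remark 3.3 the convention on witnesses does not matter.

The choice of t-norm is also essential.

**Theorem 7.1.** *If $\otimes$ in Table 2 is the product, then satisfiability is undecidable for left-sided knowledge bases and for right-sided knowledge bases. This holds without inverse roles and role axioms.*

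*Proof.* We reduce from non-halting of deterministic two-counter machines started with empty counters, which is undecidable (Minsky, 1967).

The axioms $1\sqsubseteq\exists R.1$ and $(\ge2\,R.1)\sqsubseteq0$ give every element exactly one successor, with degree $1$. So $\exists R.C$ is the next value of $C$. The concept $\neg(C\to D)\to0$ is the indicator of $C\le D$. Basic axioms can therefore maintain a crisp control state and branch on comparisons.

A *register* is a concept name with degree $(1+\xi)/2$, where we require $0\le\xi\le\frac12$. Write $\xi'$ for the next value of $\xi$. For $m\in\{4,16,64\}$, put

$$\alpha_m(\xi)=(1-\xi)^{-1/m}-1,\qquad\beta_m(\xi)=1-(1+\xi)^{-1/m}.$$

Using negation, names for partial products and the constant $2^{-m-1}$, left axioms express

$$(1-\xi)(1+\xi')^m\le1\quad\text{and}\quad(1+\xi)(1-\xi')^m\le1 .$$

Together these say $\beta_m(\xi)\le\xi'\le\alpha_m(\xi)$. Right axioms express the reverse inequalities $\xi'\ge\alpha_m(\xi)$ and $\xi'\le\beta_m(\xi)$. To impose an inequality only under a crisp guard $G$, replace its constant $n$ by $n\sqcup\neg G$ in a left axiom, and by $n\sqcap G$ in a right axiom.

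Both functions are increasing, both equal $(\xi/m)(1+O(\xi))$, and $\beta_m(\xi)\le\xi/m\le\alpha_m(\xi)$. Small values decay geometrically under them, so the relative errors are summable. Hence there is a rational $\sigma\in(0,\frac14)$ with the following property. From any $\xi_0\in(0,2\sigma]$, applying these functions with indices $m_1,\dots,m_j$ gives a value within a factor $1.01$ of $\xi_0/\Pi$, where $\Pi=m_1\cdots m_j$.

With left axioms, impose $\beta_m(\xi)\le\xi'\le\alpha_m(\xi)$. Every solution stays within a factor $1.01$ of $\xi_0/\Pi$, and exact division is a solution.

With right axioms, use two registers $\xi\le\eta$, started at $\xi_0\le\sigma$ and $1.1\,\xi_0$. Impose $\xi'\ge\alpha_m(\xi)$ and $\eta'\le\beta_m(\eta)$. Every solution satisfies

$$\xi_0/\Pi\le\xi\le\eta\le1.1\,\xi_0/\Pi .$$

Taking equality in both updates gives a solution, since $1.01^2<1.1$.

In either case we can divide repeatedly with a total error factor of at most $1.1$. Start a reference register at $\sigma/2$, and divide it by $16$ at each step. Start a register for each counter at $\sigma$. Divide it by $64$, $16$ or $4$ when the counter is incremented, unchanged or decremented, respectively.

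When a counter holds $k$, the ratio of its register to the reference is within a factor $1.21$ of $2\cdot4^{-k}$. So it exceeds $1$ iff $k=0$, which implements the zero test. Assert the initial configuration at one individual, and forbid the halting state. Every model then follows the run of the machine, and an infinite run gives a model on $\mathbb N$. ∎

## 8. Related Work

The closest earlier results are those of Stoilos et al. (2007) and Borgwardt and Peñaloza (2017). The first gives a 2-NExpTime tableau algorithm for f$_{KD}$-$\mathcal{SHIN}$. GCIs under that semantics were treated by Stoilos, Straccia, Stamou and Pan (2006). Reductions to classical DLs by cuts are due to Straccia (2004) and, with nominals, to Bobillo, Delgado and Gómez-Romero (2006).

Borgwardt and Peñaloza decide Gödel $\mathcal{SROIQ}$ with involutive negation over witnessed models. They record the order of degrees instead of their values, following Borgwardt, Distel and Peñaloza (2014). Our types refine that idea by recording sums of offsets. Their language has nominals and role chains, but no Łukasiewicz axioms. We claim no novelty for decidability or the ExpTime bound when such axioms are absent.

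Other decidable logics restrict the arithmetic differently. Bobillo and Straccia (2011) use finitely many degrees. Gebhart, Schröder and Wild (2025) allow the addition of constants, with either polarity, in $\mathcal{ALC}$ with GCIs. Łukasiewicz conjunctions in rule bodies are familiar from fuzzy Datalog (Lanzinger, Sferrazza & Gottlob, 2022). Undecidability with GCIs is known for a wide range of t-norms (Borgwardt, Distel & Peñaloza, 2015), and even for Łukasiewicz $\mathcal{EL}$ (Borgwardt, Cerami & Peñaloza, 2017).

Two further ideas are borrowed. Propagation along transitive roles goes back to Sattler (1996), and was carried over to the minimum by Stoilos et al. (2007). The use of an $\omega$-regular necessary condition that becomes sufficient on regular structures comes from logics with integer constraints (Demri & D'Souza, 2007; Labai, Ortiz & Šimkus, 2020; Demri & Quaas, 2023). There each strict step has size at least one. Here the step sizes are themselves variables, and they may form a convergent series.

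## 9. Conclusions and Future Work

The decidability of f$_{KD}$-$\mathcal{SHIN}$ extends, over witnessed models, to fuzzy $\mathcal{SHIQ}$ with the Gödel implication, GCIs and Łukasiewicz axioms of either side. Left axioms can be satisfied by a suitable placement of degrees within their regions. Right axioms need a convergence condition, which can be checked on regular tableaux.

Three questions remain open. For left-sided knowledge bases with transitive roles and binary degrees, our upper bound is doubly exponential, and we do not know whether it is tight. We have not treated nominals with right axioms or with the Gödel implication. Finally, our arguments do not cover unwitnessed models when the Gödel implication is present.
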